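# EXACT COMPUTATION AND COMPUTATIONAL LIMITS FOR DIRICHLET POSTERIORS IN COHERENT SYSTEMS WITH REDUNDANCY

Claude

*Autonomous unpublished manuscript*

In the autopsy model, $n$ copies of a coherent system of $m$ components are run to failure, and only the failure times and the sets of dead components are recorded. We study the worst-case cost of computing the posterior under independent Dirichlet process priors, assuming positive continuous base densities and distinct failure times. For every coherent system, exact Bayes estimates and exact independent draws can be obtained in $O(mw(n+1)^{w+2})$ arithmetic operations, where $w$ is the size of the largest series module. The Gibbs sampler of Doss, Huffer and Lawson has no such guarantee. For one series–parallel system of 14 components, with fixed exponential base measures, we construct data sets on which it needs $\exp(n^a)$ steps, where $a>0$ is a small absolute constant. Under the exponential time hypothesis, the exponent of any general algorithm must grow linearly in $w$, even if the Bayes estimate is wanted only to within $n^{-1/6}$. When the system is part of the input, that approximation problem is NP-hard.

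**1. Introduction and summary.** A coherent system is built from $m$ independent components with unknown life distributions $F_1,\dots,F_m$. Each of $n$ copies is run until it fails. For copy $i$ we learn the failure time $T_i$ and the set $D_i$ of components that are dead at that time. If the design is redundant, several members of $D_i$ may each have been the last to die, so the *cause* of the failure is not observed.

Doss, Huffer and Lawson (1997), referred to below as DHL, put Dirichlet process priors, or mixtures of them, on the $F_j$. They showed that the usual data augmentation scheme is reducible, because it can never revise a cause. They replaced it by a Pólya urn Gibbs sampler that updates one system at a time. They proved uniform ergodicity for a parallel pair and indicated how, for unmixed priors, the argument extends to every coherent system. This leaves open how the work grows with the sample size and with the amount of redundancy, both for their sampler and for the best possible algorithm.

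We address both questions, in the worst case over data sets, for independent Dirichlet priors with positive continuous base densities and distinct failure times. Join two components when they lie in a common minimal cut set, and call the connected classes *modules*. The system is the series arrangement of its modules. Let $w$ be the size of the largest one.

1. No Markov chain is needed. Bayes estimates and independent posterior draws can be computed exactly in $O(mw(n+1)^{w+2})$ arithmetic operations (Theorem 1). This is polynomial in $n$ for each fixed system, and polynomial in both $n$ and $m$ for a series of modules of bounded size.

2. The Gibbs sampler is not a polynomial algorithm, even for a fixed system and a fixed prior. For a series–parallel system of 14 components with exponential base measures, it can need $\exp(n^a)$ steps for an absolute constant $a>0$. The same holds for every sampler that preserves the posterior and revises few causes at a time (Theorem 2).

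3. Under the exponential time hypothesis, the exponent in Theorem 1 is optimal up to a constant factor. This is so for series–parallel systems, even if an error of $n^{-1/6}$ in the Bayes estimate is allowed. When the system is part of the input, the approximation problem is NP-hard (Theorem 3).

The exact algorithm rests on a hidden Markov structure. Read the autopsies in order of failure time. For each component, one need only remember how many of its copies, among the systems already examined, would still be alive.

The lower bounds come from making the unobserved causes solve linear equations. Censored observations make one component claim every second failure in a long sequence of disputed ones. This gives two competing patterns, but switching between them costs only a polynomial factor in probability. The remaining failures are attributed to other components, whose likelihoods act as counters. Four counters suffice to make a change of pattern exponentially unlikely, and each further pair of counters imposes an equation.

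The data sets in the lower bounds are constructed, and two different base measures are used. We make no claim of slow mixing for data sampled from a fixed set of life distributions, and we have not tried to optimize constants.

Section 2 develops the exact algorithm. Section 3 states and proves the lower bounds, with the posterior estimates they require collected in Section 3.4.

We end this section with related work. Identifiability in the autopsy model was studied by Meilijson (1981), Nowik (1990) and Antoine, Doss and Hollander (1993). For a single distribution with a Dirichlet prior, Susarla and Van Ryzin (1976) found a product formula under right censoring, a version of which appears in Fact 1 below. Zhou (2004) gave an explicit Bayes estimate under double and interval censoring. Polpo, Sinha and Pereira (2013) treat a class of coherent systems with observed causes, and Rodrigues, Pereira and Polpo (2017) treat masked causes parametrically. Once the hidden chain is found, our algorithm is the standard recursion for hidden Markov models [Baum, Petrie, Soules and Weiss (1970), Chib (1996)]. Filters driven by a death process also occur in Papaspiliopoulos and Ruggiero (2014).

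Approximate inference is known to be hard for belief networks [Dagum and Luby (1993)] and for topic models [Sontag and Roy (2011)], where the input includes the probabilities that define the model. In Theorem 3(ii) the system and the prior are fixed, and only the autopsies vary. Tosh and Dasgupta (2014) give mixing lower bounds for a Gibbs sampler for Gaussian mixtures. The last step in our proof of Theorem 2 is the usual bottleneck argument [Levin and Peres (2017), Chapter 7]. Packing many equations into a few, as in the proof of Theorem 3, is a standard device; see, for example, Fomin, Panolan, Ramanujan and Saurabh (2018).

**2. Development of an exact algorithm.** Let $F_j\sim\mathscr D_{\alpha_j}$ independently, where $\alpha_j$ has total mass $M_j$ and a positive continuous density $\alpha_j'$ on $(0,\infty)$. Let $X_{ij}$ be the lifelength of component $j$ in system $i$. Number the systems so that $0=T_0<T_1<\dots<T_n$. We write $(a)_k=a(a+1)\cdots(a+k-1)$.

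2.1. *The posterior distribution.* For a finite measure $\beta$, the *urn measure* of $k$ values is

$$\beta(dx_1)\,(\beta+\delta_{x_1})(dx_2)\cdots\Big(\beta+\sum_{i<k}\delta_{x_i}\Big)(dx_k).$$

By Blackwell and MacQueen (1973), it equals $(\beta(\mathbb R))_k$ times the law of a sample of size $k$ from $F\sim\mathscr D_\beta$. It is therefore symmetric, and the values may be *placed* in any order. The *weight* of placing a value in a set is the mass given to that set by $\beta$ and the values already placed.

The cause $c_i$ of failure $i$ belongs to

$$\Gamma_i=\{j\in D_i:\ D_i\setminus\{j\}\text{ is not a cut set}\}.$$

Put $S_j=\{i:c_i=j\}$. Let $A_{ij}=[0,T_i)$ if $j\in D_i$, and $A_{ij}=(T_i,\infty)$ otherwise. Different components almost surely share no value. Hence the observed event is the disjoint union, over $c\in\prod_i\Gamma_i$, of the events

$$X_{ij}=T_i\ \ (i\in S_j),\qquad X_{ij}\in A_{ij}\ \ (i\notin S_j),\qquad j=1,\dots,m.$$

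Place the values with $i\in S_j$ first. They are distinct, so each contributes the density $\alpha_j'(T_i)$. The remaining values follow the urn measure with parameter $\beta_j=\alpha_j+\sum_{i\in S_j}\delta_{T_i}$, restricted to the sets $A_{ij}$. Thus $P(c\mid\text{data})\propto\prod_jW_j(S_j)$, where

$$W_j(S_j)=\Big(\prod_{i\in S_j}\alpha_j'(T_i)\Big)\,(M_j+|S_j|)_{n-|S_j|}\int\prod_{i\notin S_j}F(A_{ij})\,\mathscr D_{\beta_j}(dF).\tag{2.1}$$

Leaving the integrals undone gives the joint posterior of $c$ and $F_1,\dots,F_m$. We use this version of the posterior throughout. Its conditional laws for one system, given the others, are those used by the DHL sampler.

2.2. *The algorithm for arbitrary systems.* We take the values $\alpha_j'(T_i)$ and the $\alpha_j$-masses of intervals as given, and assume that we can draw from $\alpha_j$ restricted to an interval.

THEOREM 1. *For every coherent system and every set of autopsies with distinct failure times, the normalizing constant $Z=\sum_c\prod_jW_j(S_j)$ and any one Bayes estimate $E(F_j(t)\mid\mathrm{data})$ can be computed exactly in $O(mw(n+1)^{w+2})$ arithmetic operations. After this computation, each independent exact draw of $(X_{ij})$ from its posterior takes $O(mn^2)$ operations.*

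Given such a draw, the $F_j$ are independent Dirichlet processes with parameters $\alpha_j+\sum_i\delta_{X_{ij}}$.

PROOF. Fix $c$ and a component $j$. We place its values in $n$ stages. A right-censored value is put on a waiting list, and is placed only when we reach the interval or point in which it lies. Let $q_j$ be the current length of the list, initially 0. Stage $i$ consists of two moves.

(a) Place some number $k$ of the waiting values in $(T_{i-1},T_i)$. The weight is
$$\binom{q_j}{k}\big(\alpha_j(T_{i-1},T_i)\big)_k,$$
and $q_j$ decreases by $k$.

(b) Process autopsy $i$.

- If $j\notin D_i$, add $X_{ij}$ to the list. The weight is 1.
- If $j\in D_i$ and $c_i\ne j$, place $X_{ij}$ in $[0,T_i)$. The weight is $\alpha_j[0,T_i)+i-1-q_j$.
- If $c_i=j$, place $X_{ij}$ and some number $k$ of the waiting values at $T_i$. The weight is $\alpha_j'(T_i)\binom{q_j}{k}k!$, and $q_j$ decreases by $k$.

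After stage $n$, place the remaining values in $(T_n,\infty)$, with weight $(\alpha_j(T_n,\infty))_{q_j}$.

To justify these weights, partition the configurations according to the interval or failure time occupied by each right-censored value. On each part the order of placement is fixed, so the symmetry of the urn measure applies. In (a), no value placed earlier lies in $(T_{i-1},T_i)$. In (b), exactly $i-1-q_j$ earlier values have been placed, and all of them lie below $T_i$. The factor $k!=(1)_k$ comes from the unit atom of $\beta_j$ at $T_i$. The binomial coefficients count the choices of waiting values. Hence $W_j(S_j)$ is the sum, over paths of $q_j$, of the products of the weights.

The set $\Gamma_i$ lies in every minimal cut set contained in $D_i$, and so in a single module. Therefore $Z$ factors over modules. Within a module, make the choice of $c_i$ a move of stage $i$, and take the vector $(q_j)$ as the state. There are at most $(n+1)^w$ states.

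Working backward, tabulate before each move the total weight of all continuations from each state. Counting the separate branches for the possible causes, a stage has $O(w^2)$ moves of types (a) and (b). Each has at most $n+1$ outcomes. Summing over stages and modules gives the stated cost for $Z$.

For the Bayes estimate, add a fictitious value of component $j$ restricted to $[0,t]$. Placing it last shows that the new total weight is $(M_j+n)Z\,E(F_j(t)\mid\text{data})$. The same recursion computes this total, with one extra stage at time $t$ and one more placed value thereafter.

To sample, run forward. Choose each outcome with probability proportional to its weight times the tabulated weight of its continuations. Choose the waiting values involved uniformly, and place values by the normalized urn rule. Since the weights depend only on the path, the result has exactly the posterior law. There are $O(mn)$ moves and placements, each costing $O(n)$. $\square$

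For a parallel system the waiting lists stay empty. The causes are then independent, with $P(c_i=j\mid\text{data})$ proportional to $\alpha_j'(T_i)/(\alpha_j[0,T_i)+i-1)$.

If the base measures depend on a parameter $\theta$, then $Z/\prod_j(M_j)_n$ is the marginal likelihood of $\theta$. A finitely supported mixing measure therefore only multiplies the cost by the size of its support. For a general mixture, an integral over $\theta$ remains.

**3. Slow convergence and computational hardness.** In this section $C$, and the constants implied by $O(\cdot)$, are absolute. They may change from line to line.

3.1. *A family of series–parallel systems.* The system $\Phi_d$ has two components named $*$ and $0$. It has $2d$ *counters*, named $(h,+)$ and $(h,-)$ for $h=1,\dots,d$. Each counter $j$ has two *guards* $j'$ and $j''$. The minimal cut sets are

$$\{*\},\qquad \{0,j,j'\},\qquad\{0,j,j''\}\qquad(j\text{ a counter}).$$

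The system lifelength is

$$X_*\wedge\Big(X_0\vee\bigwedge_j\big[X_j\vee(X_{j'}\wedge X_{j''})\big]\Big),$$

so $\Phi_d$ is series–parallel, with $m=6d+2$ and $w=6d+1$.

The prior is fixed once and for all:

$$\alpha_0(dt)=2e^{-2t}\,dt,\qquad \alpha_j(dt)=e^{-t}\,dt\quad(j\neq0).\tag{3.1}$$

All our data sets have equally spaced failure times

$$T_i=\tau-1+i/n,\qquad \tau\text{ a positive integer},\quad\tau\le C\log n.\tag{3.2}$$

Every interval between consecutive failure times thus has base mass at least $n^{-C}$. The results below are not an effect of near ties or of exponentially small base masses.

THEOREM 2. *Consider $\Phi_2$, which has 14 components, with the prior (3.1). For infinitely many $n$ there are data satisfying (3.2), and an initial law with density at most $n^C$ with respect to the posterior, for which the following holds. Run any sequence of Markov updates, each of which preserves the posterior and changes at most $n^{1/450}$ causes. Then the total variation distance from the posterior is at least $1/3$ throughout the first $\exp(n^{1/450})$ updates.*

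An update of the DHL sampler changes at most one cause, and their additional step for moving clusters changes none. Theorem 2 therefore covers both of their algorithms, with systematic or random scan. It would still apply if we redrew all lifelengths exactly, given the causes, after every update.

For the next result we use the exponential time hypothesis (ETH) of Impagliazzo and Paturi (2001). By Impagliazzo, Paturi and Zane (2001), it implies that for some $\eta_0>0$, satisfiability of 3-CNF formulas with $r$ clauses cannot be decided in time $O(2^{\eta_0r})$.

THEOREM 3. *Consider the problem of computing $E(F_0(t)\mid\mathrm{data})$ to within $n^{-1/6}$, for $\Phi_d$ with the prior (3.1), data satisfying (3.2), and $t$ a multiple of $1/(2n)$ in $[0,\tau]$.*

(i) *If $d$ is part of the input, the problem is NP-hard under Turing reductions.*

(ii) *Under ETH there is $\eta>0$ such that, for every sufficiently large fixed $d$, no algorithm solves the problem in time $O(n^{\eta d})$.*

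3.2. *Encoding linear equations in autopsy data.* Let $K\ge d$ be a large even integer. For $x\in\{0,1\}^K$ define

$$\sigma_y=x_{2y}-x_{2y-1}\quad(1\le y\le K/2),\qquad \operatorname{def}(x)=\#\{z<K:x_z=x_{z+1}\}.$$

We call $z$ a *site*, $y$ a *pair*, and an equality $x_z=x_{z+1}$ a *defect*. On a stretch of pairs with no defect, $\sigma_y$ is constant and equal to $\pm1$.

A *scheme* assigns to each pair a *track* $h\in\{1,\dots,d\}$ and a sign $\varepsilon_y=\pm1$. The pairs of each track, in their natural order, are cut into consecutive nonempty groups $E$, called *equations*. Each equation has an integer right side $r_E$, with $|r_E|\le K$. Only the last equation on a track may have $r_E\ne0$. Let $H$ be the number of equations, and put

$$\rho(x)=\max_E\Big|\sum_{y\in E}\varepsilon_y\sigma_y-r_E\Big|.$$

We say that $x$ *solves* the scheme if $\rho(x)=0$ and no $\sigma_y$ is zero.

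We turn a scheme into data using two kinds of autopsy.

- In a *plain* autopsy, $*$ is dead and all guards are alive. The states of $0$ and of the counters may be chosen freely, and $\Gamma_i=\{*\}$.
- In an autopsy *contested by counter $j$*, the dead components are $0$, all the counters, $j'$ and $j''$. Here $\Gamma_i=\{0,j\}$.

Choose a positive integer $g$ such that $\gamma=g^2/6$ lies in $[\log K,2\log K]$, and set

$$N=K^{10},\qquad\Delta=gK^{-5},\qquad p_z=\tfrac12+z\Delta,\qquad n_1=KN+K+2,\qquad n=n_1^3+n_1.$$

Let $\tau$ be an integer within 2 of $18\gamma+\log(n/\sqrt N)$, and use the failure times (3.2). In order of time, the data consist of

$$\text{one plain autopsy, batch }0,\text{ site }1,\text{ batch }1,\ \dots,\text{ site }K,\text{ batch }K,\text{ one plain autopsy.}$$

Batch $z$ consists of $N_z$ plain autopsies, where $N_0=n_1^3$ and $N_z=N$ for $z\ge1$. Each site is one contested autopsy. If pair $y$ is on track $h$, site $2y-1$ is contested by $(h,\varepsilon_y)$ and site $2y$ by $(h,-\varepsilon_y)$.

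Component $0$ is dead in the very first autopsy and alive in the very last. In batch $z$ it is dead in the first $N_zp_z$ autopsies and alive in the others.

Counters are always dead, with two exceptions.

- If an equation on track $h$ begins with pair $y$, both counters of that track are alive in the last $\lceil K/H\rceil$ autopsies of batch $2y-2$. We call these autopsies the *checkpoints* of the equation.
- In batch $K$, counter $(h,+)$ is alive $K+1$ times and counter $(h,-)$ is alive $K+1+r_E$ times, where $E$ is the last equation on track $h$. For an empty track, take $r_E=0$.

The only unknown causes are those at the sites. Let $x_z=1$ if the cause at site $z$ is component $0$, and $x_z=0$ otherwise. Let $t_z$ be the time midway between the last autopsy of batch $z$ with $0$ dead and the first with $0$ alive. Put

$$U_z=F_0(t_z),\qquad V_z=U_z-U_{z-1}.$$

For a positive integer $B$, call $(x,F_0)$ *regular* if the following hold:

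R1. $\operatorname{def}(x)<B$.

R2. $\rho(x)\le16\sqrt{KHB\log K}$.

R3. Fewer than $B$ sites have both $x_z=0$ and $V_z>1/n$.

R4. $|U_z-p_z|\le2B\Delta$ for all $z$.

PROPOSITION 1. *Suppose that $K$ exceeds an absolute constant and that $x^*$ solves the scheme. Then*

$$P(x=x^*\mid\mathrm{data})\ge K^{-C(1+\operatorname{def}(x^*))},\qquad P(\text{not regular}\mid\mathrm{data})\le K^{C(1+\operatorname{def}(x^*))-B}.$$

We first deduce the two theorems, and prove the proposition in Section 3.4.

3.3. *Proofs of the lower bounds.* Consider a system of at most $d-2$ equations with integer coefficients,

$$\sum_{v=1}^{\nu}a_{ev}\xi_v=b_e,\qquad \xi\in\{-1,1\}^\nu.\tag{3.3}$$

We may assume that $|b_e|\le\sum_v|a_{ev}|$, since otherwise there is no solution, and that no row is zero. Let $Q$ be a sufficiently large integer with

$$Q\ge d+\nu+\sum_{e,v}|a_{ev}|+\sum_e|b_e|,$$

and put $B=Q^2$ and $\ell=Q^{24}$.

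Build a scheme as follows. Each variable $v$ in turn receives $B$ consecutive *blocks* of pairs. Each block consists of $\ell$ identical consecutive *periods*. A period of block $b$ of variable $v$ contains:

- one pair with sign $-$ belonging to link $(v,b-1)$, if $b>1$;
- one pair with sign $+$ belonging to link $(v,b)$, if $b<B$;
- for each $e$, $|a_{ev}|$ pairs with the sign of $a_{ev}$ belonging to row $e$, if $b=1$.

Link $(v,b)$ is an equation with right side 0. It is placed on track 1 or 2 according to the parity of $b$, so that links on the same track do not overlap. Row $e$ is the only equation on track $e+2$, and its right side is $\ell b_e$. For large $Q$,

$$Q^{24}\le K\le4Q^{27},\qquad H\le Q^3,\qquad K^{33}\le n\le Q^{900},$$

and the bound in R2 is at most $Q^{17}$.

If $\xi$ solves (3.3), setting $\sigma_y=\xi_v$ on all pairs of variable $v$ solves the scheme with fewer than $\nu$ defects. Proposition 1 then gives

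$$P(\text{not regular}\mid\text{data})\le K^{-B/2}.\tag{3.4}$$

The next lemma goes in the opposite direction. Let

$$Y_v=\sum_y(V_{2y}-V_{2y-1}),$$

where the sum is over the $\ell$ pairs in the last block of variable $v$.

LEMMA 1. *If $x$ satisfies R1 and R2, there is a solution $\xi$ of (3.3) such that, for each $v$, all but at most $2Q^{19}$ pairs in the last block of $v$ have $\sigma_y=\xi_v$. If R3 and R4 also hold, then $\xi_vY_v\ge3\ell\Delta/2$.*

PROOF. Call a period *pure* if it contains no defect. On a pure period, $\sigma_y$ has a constant value $\pm1$. Let $\mu_{vb}$ be the sum of these values over the pure periods in block $b$ of variable $v$. Fewer than $B$ periods are impure, so the link equations give

$$|\mu_{vb}-\mu_{v,b+1}|\le Q^{17}+B\le2Q^{17}.$$

One of the $B$ blocks of $v$ contains no defect, and there $\mu_{vb}=\ell\xi_v$ for some $\xi_v=\pm1$. Hence $|\mu_{vb}-\ell\xi_v|\le2Q^{19}$ for every $b$. A period of the last block is a single pair, so this proves the claim about that block.

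The equation for row $e$ now gives

$$\ell\,\Big|\sum_va_{ev}\xi_v-b_e\Big|\le Q^{17}+QB+2Q^{20}<\ell.$$

The quantity in absolute value is an integer, so it is zero.

Now assume R3 and R4, and say $\xi_v=1$; the other case is symmetric. By R4, every $V_z$ is at most $5B\Delta$, and the sum of $V_z$ over all sites of the last block is at least $(2\ell-4B)\Delta$. By R3, the sum over its odd sites is at most

$$(2Q^{19}+B)\,5B\Delta+\ell/n\le\ell\Delta/10.$$

Therefore $Y_v\ge3\ell\Delta/2$. $\square$

PROOF OF THEOREM 2. Take $d=2$ and $\nu=1$, with no rows in (3.3), and let $Q\to\infty$. By Lemma 1, the vectors $x$ satisfying R1 and R2 fall into two classes $\Omega_+$ and $\Omega_-$, according to the value of $\xi_1$. Members of different classes differ in at least $\ell-4Q^{19}>B$ causes.

Each class contains a solution of the scheme with no defects. By Proposition 1, each has posterior probability at least $K^{-C}$. Let $\Omega$ be a class of probability at most $1/2$, and start from the posterior conditioned on $\Omega$.

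Because the updates preserve the posterior, the law of the state has density at most $K^C$ at all times. By (3.4), the chance of being outside $\Omega_+\cup\Omega_-$ at a given time is at most $K^{C-B/2}$. Since $n^{1/450}\le B$, no single update can pass from one class to the other. The chain therefore stays in $\Omega$ for $e^B$ updates with probability at least $1-e^BK^{C-B/2}\ge5/6$. During this time the total variation distance is at least $5/6-1/2=1/3$. $\square$

PROOF OF THEOREM 3. We first show that approximate Bayes estimates decide whether (3.3) is solvable. Suppose that it is, and that every solution has $\xi_1=s$. Lemma 1, (3.4) and $|Y_1|\le1$ give

$$s\,E(Y_1\mid\text{data})\ge\ell\Delta.$$

The variable $Y_1$ is a linear combination of the $F_0(t_z)$ whose coefficients have absolute sum at most $4\ell$. The estimates therefore determine its posterior mean to within

$$4\ell n^{-1/6}\le4\ell K^{-11/2}<\ell\Delta.$$

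So whenever (3.3) is solvable, the sign of the estimated mean is the value of $\xi_1$ in some solution. (If both values occur in solutions, either sign will do.)

Substitute this value and repeat with the remaining variables; the same $Q$ can be used each time. At the end, check the resulting vector. This decides (3.3) using $Q^{O(1)}$ estimates, on data sets of size at most $Q^{900}$, and $Q^{O(1)}$ further work.

Now take a 3-CNF formula with $r$ clauses, and write truth values as $\pm1$. A clause with literals $l_1,l_2,l_3$ is true exactly when

$$l_1+l_2+l_3+\zeta+\zeta'-1=0$$

for some values $\pm1$ of two new variables $\zeta,\zeta'$. The left side is always an integer of absolute value at most 6.

Divide these $r$ equations into at most $d-2$ groups of size at most $k=\lceil r/(d-2)\rceil$. Within each group, add the equations with multipliers $1,7,7^2,\dots$. The sum vanishes only if every term does, since its first nonzero coefficient would have to be divisible by 7. We obtain an equivalent system (3.3) with $Q=O((r+d)7^k)$.

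Taking $d=r+2$ makes $Q$ polynomial in $r$, which proves (i). For fixed $d\ge4$, an algorithm with running time $O(n^{\eta d})$ would decide satisfiability in time $2^{C(\eta+1/d)r}$ times a polynomial in $r$. For small $\eta$ and large $d$ this contradicts ETH, which proves (ii). $\square$

The same bounds hold for randomized algorithms, under the randomized forms of the hypotheses. They then also apply to drawing the causes from any law within total variation distance $1/2$ of the posterior. Indeed, by (3.4) and Lemma 1, one such draw reveals a solution of a solvable system (3.3) with probability at least $1/3$.

3.4. *Details of the proof of Proposition 1.* Write $S=\{z:x_z=1\}$, and identify each site with its autopsy. The factors (2.1) for $*$ and for the guards do not depend on $x$. We treat the counters in Fact 1, and component $0$ in Facts 2 and 3.

FACT 1. *Up to a factor not depending on $x$ and a factor between $1/C$ and $C$, the product of $W_j(S_j)$ over the counters is $(ne^\tau)^{|S|}\Psi(x)$. Here $\Psi(x)=1$ if $x$ solves the scheme, and in general*

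$$\Psi(x)\le\exp\Big\{3\operatorname{def}(x)-\frac{\rho(x)^2}{256KH}\Big\}.$$

PROOF. For each counter, place the right-censored values first, in decreasing order of $i$. The weight of value $i$ is

$$e^{-T_i}+\#\{\text{later autopsies in which the counter is alive or is the cause}\}.\tag{3.5}$$

Then place the left-censored values in increasing order of $i$. The first $n-2n_1$ values are all left-censored, and their weights $1-e^{-T_i}+i-1$ do not depend on $x$. Each later left-censored value has weight between $n-2n_1$ and $n$.

Replacing these last weights by $n$, and the densities $e^{-T_i}$ at the sites by $e^{-\tau}$, changes the product over all counters by a factor $\exp\{O(dn_1^2/n)\}$, which is bounded. Each site attributed to a counter thus exchanges a factor $n$ for a factor $e^{-\tau}$. There are $K-|S|$ such sites, which accounts for $(ne^\tau)^{|S|}$.

The weights (3.5) in batch $K$ do not depend on $x$. Consider a checkpoint $i$ of equation $E$. The weights of the two counters on its track differ by

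$$R_E=\sum_{E'}\Big(\sum_{y\in E'}\varepsilon_y\sigma_y-r_{E'}\Big),$$

where $E'$ ranges over $E$ and the later equations on that track. Their average is $v_i+e_i/2$, where $v_i\ge K/2$ does not depend on $x$, and $e_i$ is the sum of $1-x_{2y-1}-x_{2y}$ over the later pairs on the track. Clearly $|e_i|\le\operatorname{def}(x)$.

There are at most $K+H\le3K/2$ checkpoints in all, so the average is at most $4K$. The product of the two weights is therefore

$$(v_i+e_i/2)^2-R_E^2/4\le v_i^2\exp\Big\{\frac{2\operatorname{def}(x)}K-\frac{R_E^2}{64K^2}\Big\}.$$

It equals $v_i^2$ when $x$ solves the scheme. Let $\Psi$ be the product, over checkpoints, of the left side divided by $v_i^2$. Each equation has at least $K/H$ checkpoints, and $\max_E|R_E|\ge\rho(x)/2$. The bound follows. $\square$

We now set up the calculation for component $0$. Put $\kappa=4ne^{-\tau}$ and

$$G(s)=\kappa\sqrt{\frac{\pi}{2Ns}}\;e^{-\gamma(s^3-s)},\qquad s=1,2,\dots.$$

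Our choice of $\tau$ gives $\kappa/\sqrt N=e^{-18\gamma+O(1)}$. Hence

$$\log\frac{G(s)}{G(2)^{s/2}}=-\gamma(s-2)(s^2+2s-9)+O(s).$$

The left side is exactly zero at $s=2$, and the cubic $(s-2)(s^2+2s-9)$ is at least $6|s-2|$, with equality for $s\le3$. For large $K$ it follows that

$$\frac{G(s)}{G(2)^{s/2}}\le e^{-5\gamma|s-2|}\quad(s\ge1),\qquad\frac{G(s)}{G(2)^{s/2}}\ge e^{-7\gamma|s-2|}\quad(s\le3).\tag{3.6}$$

A set of sites with indicator $x'$ cuts the batches $0,\dots,K$ into *runs*. A run of length $s\ge2$ contains $s-2$ defects of $x'$. A run of length 1 gives one defect, unless it is the first or last run. Thus

$$\operatorname{def}(x')\le\sum_{\text{runs}}|s-2|\le\operatorname{def}(x')+2.\tag{3.7}$$

If $\bar p$ is the average of $p_z$ over a run of length $s$, then $\sum_z(u-p_z)^2=s(u-\bar p)^2+\Delta^2(s^3-s)/12$. Since $N\Delta^2=6\gamma$, we get

$$\int_{\mathbb R}\exp\Big\{-2N\sum_{z\in\text{run}}(u-p_z)^2\Big\}du=G(s)/\kappa.\tag{3.8}$$

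Finally, let

$$\Lambda=\prod_z\big[p_z^{p_z}(1-p_z)^{1-p_z}\big]^{N_z},\qquad Z_0=\Lambda\,2^{-K}\kappa^{-1}G(2)^{(K+1)/2},$$

and define a finite measure on pairs $(x,F_0)$ by

$$\omega(x,dF)=\frac{\Psi(x)}{Z_0}\,\frac{(\kappa/2)^{|S|}}{|S|!}\prod_{i\notin S}F(A_{i0})\,\mathscr D_{\beta_0}(dF).\tag{3.9}$$

In (2.1) for component $0$ we have $(1+|S|)_{n-|S|}=n!/|S|!$, and the product of the densities is within a bounded factor of $(2e^{-2\tau})^{|S|}$. By Fact 1, the posterior of $(x,F_0)$ therefore lies between constant multiples of the normalization of $\omega$.

FACT 2. *The total mass of $\omega$ is at most $C$, and the irregular outcomes have mass at most $CK^{-B}$.*

PROOF. Within a batch, the autopsies with $0$ dead precede those with $0$ alive. Since $F_0$ is monotone, the product in (3.9) is at most

$$L(U)=\Lambda\,U_0(1-U_K)\Big(\prod_{z\ge1,\,z\notin S}U_z\Big)\exp\Big\{-\sum_{z=0}^KN_z\,\mathrm{kl}(p_z,U_z)\Big\},\tag{3.10}$$

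where

$$\mathrm{kl}(p,u)=\int_p^u\frac{v-p}{v(1-v)}\,dv\ge2(u-p)^2.$$

Also $2U_z\le e^{2U_z-1}\le\exp\{2K\Delta+1/K+K(U_z-p_z)^2\}$. Therefore

$$L(U)\le C\Lambda\,2^{|S|-K}\,U_0(1-U_K)\exp\Big\{-(2N-K)\sum_z(U_z-p_z)^2\Big\}.\tag{3.11}$$

Under $\mathscr D_{\beta_0}$, the vector $(U_0,V_1,\dots,V_K,1-U_K)$ is Dirichlet. Its first and last parameters lie in $(0,1)$. The parameter of $V_z$ is $x_z+\delta_z$, where $0<\delta_z\le\delta:=e^{2-2\tau}$. The factor $\Gamma(1+|S|)$ in its density cancels $|S|!$ in (3.9). The two end factors of the density, multiplied by $U_0(1-U_K)$, are at most 1.

Since $1/\Gamma(1+\delta_z)\le e^\delta$, the factor $V_z^{x_z+\delta_z-1}/\Gamma(x_z+\delta_z)$ has the following bounds:

- if $x_z=1$, it is at most $e^\delta$;
- if $x_z=0$, it is at most $e^\delta\delta n$ on $(1/n,1]$, and its integral over $[0,1/n]$ is at most $e^\delta$.

Note that $e^{K\delta}$ is bounded.

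Let $S'=S\cup\{z:V_z>1/n\}$ and $k=|S'\setminus S|$. We bound the mass of each value of $(x,S')$. The set $S'$ cuts the batches into $|S'|+1$ runs. Call the first $U_z$ in a run its *level* $u$. Every $U_z$ in the run is within $K/n$ of $u$, so replacing it by $u$ changes the exponent in (3.11) by $O(NK^2/n)=O(1)$ in total.

With the $V_z$ for $z\notin S'$ held fixed, the map from the other coordinates to the levels has Jacobian 1. Integrate each level over $\mathbb R$, and then integrate the small $V_z$. The use of $2N-K$ in place of $2N$ changes the product of the integrals (3.8) by a factor $\exp\{O(K^2/N+K^4\Delta^2)\}$, which is bounded. We obtain

$$\omega(x,S')\le C\,\Psi(x)\,(\delta n/\kappa)^k\prod_{\text{runs}}\frac{G(s)}{G(2)^{s/2}}.$$

Here $\delta n/\kappa\le2e^{-\tau}\le2e^{-18\gamma}$. The indicator of $S'$ has at least $\operatorname{def}(x)-2k$ defects. By (3.6), (3.7), Fact 1 and $\gamma\ge\log K$,

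$$\omega(x,S')\le C\,K^{-4\operatorname{def}(x)-7k}\exp\Big\{-\frac{\rho(x)^2}{256KH}\Big\}.\tag{3.12}$$

There are at most $2K^f$ vectors $x$ with $f$ defects, and at most $K^k$ sets $S'$ for given $x$ and $k$. Summing (3.12) shows that the total mass is at most $C$. It also shows that each of R1, R2 and R3 fails on a set of mass at most $CK^{-B}$.

For R4, restrict the same Gaussian integrals to the event that some level has $|u-\bar p|>B\Delta$. This multiplies the bound (3.12) by at most $2(K+1)e^{-NB^2\Delta^2}\le K^{-B}$. Outside this event, R1 implies that every run has length at most $B+1$. Then

$$|U_z-p_z|\le K/n+B\Delta+B\Delta/2\le2B\Delta.\qquad\square$$

FACT 3. *If $x$ solves the scheme, its $\omega$-mass is at least $K^{-C(1+\operatorname{def}(x))}$.*

PROOF. In the urn measure for component $0$, keep only the configurations in which every value lies below $T_1$, above $T_n$, or at a site in $S$. The two outer intervals have base masses at least $1/2$ and $e^{-2\tau}$, respectively.

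For $0<a\le1$ and $0\le k\le n$ we have $(a)_k\ge(a/n)k!$. At the cost of a factor $K^{-C}$, we may therefore replace both outer masses by 1. The resulting urn has $|S|+2$ unit masses. It corresponds to a step function $F$ whose levels $u_0<\dots<u_{|S|}$, on the runs determined by $S$, have constant density $(|S|+1)!$. For such an $F$, the product in (3.9) equals (3.10). Since $(|S|+2)_{n-|S|}(|S|+1)!=(n+1)!$, it follows that

$$\frac1{|S|!}\int\prod_{i\notin S}F(A_{i0})\,\mathscr D_{\beta_0}(dF)\ge K^{-C}\int_{0<u_0<\dots<u_{|S|}<1}L\,du.$$

No $\sigma_y$ is zero, so all runs have length at most 3. Restrict the integral to $|u_0-\frac12|\le1/n$ for the first run, and to $|u-\bar p|<\Delta/2$ for every other run. These restrictions imply the required ordering.

On this region, the factors of $L$ in front of the exponential have product at least $\Lambda2^{|S|-K}/C$. We also have $N_0\,\mathrm{kl}(p_0,u_0)=O(1/n)$ and, for $z\ge1$,

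$$\mathrm{kl}(p_z,U_z)=2(U_z-p_z)^2+O(K^2\Delta^4).$$

The error terms contribute $O(NK^3\Delta^4)=o(1)$ to the exponent.

The integral for the first run is at least $K^{-C}$, and hence at least $K^{-C}G(s)/\kappa$. For each other run, a Gaussian tail bound shows that the restriction retains a fraction at least $1-2e^{-3\gamma}\ge1-2K^{-3}$ of (3.8). As $\Psi(x)=1$, the mass of $x$ is at least

$$K^{-C}\prod_{\text{runs}}\frac{G(s)}{G(2)^{s/2}}\ge K^{-C}e^{-7\gamma(\operatorname{def}(x)+2)},$$

by (3.6) and (3.7). Since $\gamma\le2\log K$, the result follows. $\square$

By Facts 2 and 3, the total mass of $\omega$ lies between $K^{-C(1+\operatorname{def}(x^*))}$ and $C$. Dividing the mass of $x^*$, and the mass of the irregular outcomes, by this total gives the two assertions of Proposition 1. $\square$

## REFERENCES

ANTOINE, R., DOSS, H. and HOLLANDER, M. (1993). On identifiability in the autopsy model of reliability theory. *J. Appl. Probab.* **30** 913–930.

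BAUM, L. E., PETRIE, T., SOULES, G. and WEISS, N. (1970). A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. *Ann. Math. Statist.* **41** 164–171.

BLACKWELL, D. and MACQUEEN, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

CHIB, S. (1996). Calculating posterior distributions and modal estimates in Markov mixture models. *J. Econometrics* **75** 79–97.

DAGUM, P. and LUBY, M. (1993). Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence* **60** 141–153.

DOSS, H., HUFFER, F. W. and LAWSON, K. L. (1997). Bayesian nonparametric estimation via Gibbs sampling for coherent systems with redundancy. *Ann. Statist.* **25** 1109–1139.

FOMIN, F. V., PANOLAN, F., RAMANUJAN, M. S. and SAURABH, S. (2018). On the optimality of pseudo-polynomial algorithms for integer programming. In *Proc. 26th European Symposium on Algorithms*.

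IMPAGLIAZZO, R. and PATURI, R. (2001). On the complexity of $k$-SAT. *J. Comput. System Sci.* **62** 367–375.

IMPAGLIAZZO, R., PATURI, R. and ZANE, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* **63** 512–530.

LEVIN, D. A. and PERES, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. Amer. Math. Soc., Providence, RI.

MEILIJSON, I. (1981). Estimation of the lifetime distribution of the parts from the autopsy statistics of the machine. *J. Appl. Probab.* **18** 829–838.

NOWIK, S. (1990). Identifiability problems in coherent systems. *J. Appl. Probab.* **27** 862–872.

PAPASPILIOPOULOS, O. and RUGGIERO, M. (2014). Optimal filtering and the dual process. *Bernoulli* **20** 1999–2019.

POLPO, A., SINHA, D. and PEREIRA, C. A. B. (2013). Nonparametric Bayesian estimation of reliabilities in a class of coherent systems. *IEEE Trans. Reliab.* **62** 455–465.

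RODRIGUES, A. S., PEREIRA, C. A. B. and POLPO, A. (2017). Reliability of components of coherent systems: estimates in presence of masked data. arXiv:1707.03173.

SONTAG, D. and ROY, D. M. (2011). Complexity of inference in latent Dirichlet allocation. In *Advances in Neural Information Processing Systems* **24**.

SUSARLA, V. and VAN RYZIN, J. (1976). Nonparametric Bayesian estimation of survival curves from incomplete observations. *J. Amer. Statist. Assoc.* **71** 897–902.

TOSH, C. and DASGUPTA, S. (2014). Lower bounds for the Gibbs sampler over mixtures of Gaussians. In *Proc. 31st International Conference on Machine Learning*.

ZHOU, M. (2004). Nonparametric Bayes estimator of survival functions for doubly/interval censored data. *Statist. Sinica* **14** 533–546.
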